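# Minimal Per-Flow Backlogs at an Aggregate Server: Random Priorities Are Optimal for Fluid Flows with Concave Arrival Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus (NC) is used to size per-flow buffers at a server that handles all flows as one aggregate. Such a server is usually taken to be FIFO, and the backlog-minimizing FIFO residual service curve has recently been found for piecewise-linear (PWL) curves. In this paper, we ask which service *order* minimizes the per-flow backlog. We consider fluid flows with concave arrival curves at a single server whose capacity has a convex lower bound. We show that one parameter-free discipline minimizes the worst-case backlog of every flow among all disciplines that do not distinguish between flows. It spreads all arriving data uniformly over a continuum of static priorities. For PWL curves, we express the minimum as the value of a second-order cone program. For token buckets at a rate-latency server with load $\rho<1$, the backlog caused by cross traffic is smaller than under FIFO by the factor $(1+\sqrt{1-\rho})^2$. FIFO loses at most a factor of 4 if the flow of interest has a token-bucket curve, but it can lose an arbitrarily large factor with two-segment curves. Finally, for packets of equal length, we show that an ordinary priority server approaches the optimum as the packets shrink and the number of classes grows suitably.

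**Keywords:** Network Calculus · Aggregate Scheduling · Backlog Bound

## 1 Introduction

Aggregate scheduling is attractive because the scheduler needs neither per-flow state nor knowledge of the traffic contracts. The waiting data, however, often sits in per-flow memory, as with virtual output queues. Each queue must then be sized for the worst case of its own flow, and Network Calculus (NC) [9] is the standard method for doing so.

Wildberger, Hamscher and Schmitt [13] study this sizing problem for a First-In First-Out (FIFO) server. They start from Cruz's residual service curves [3],
$$\beta^1_\theta(t)=[\beta(t)-\alpha_\times(t-\theta)]^+\,\mathbf 1_{\{t>\theta\}},\qquad\theta\ge0,$$
where $\beta$ describes the server and $\alpha_\times$ the cross traffic. For piecewise-linear (PWL) curves, they find the $\theta$ that minimizes the backlog bound of a flow of interest (foi). They also measure the *segregation penalty*, the extra memory that per-flow queues need compared with one shared queue.

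In this setting, FIFO is itself a design choice. The total backlog is the same under every work-conserving discipline, but its division among the flows is not. We therefore ask: *which aggregate discipline needs the smallest per-flow buffers, and how small are they?* One might expect the answer to depend on the flow and on the curves. We show that a single discipline is best for all of them.

To our knowledge, this question has not been treated. Results on FIFO, for one server [2, 13] or for networks [11], keep the order fixed. Blind multiplexing [5] assumes the worst order. Georgiadis, Guérin and Parekh [6] do optimize the order for buffer space, but their schedulers may use flow identities and token-bucket parameters. The discipline that turns out to be optimal is the fluid version of giving each packet an independent random priority. That rule is known from stochastic queueing [7, 10], where it was studied for other purposes.

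Our contributions concern a single server with a convex capacity guarantee and flows with concave arrival curves:

- In Section 4, we prove that in the fluid model, random priorities minimize the worst-case backlog of every flow among all aggregate disciplines. The same holds for every non-decreasing convex function of the backlogs.
- In Section 5, we calculate the minimum exactly for PWL curves and determine how far FIFO can be from it. In an example with T-Spec curves, the segregation penalty falls from 76% to 6%.
- In Section 6, we carry the upper and lower bounds over to packets of equal length, with explicit error terms.

## 2 Network Calculus Background

**Definition 1 (Arrival Curve [9]).** A cumulative arrival process $A$ has the non-decreasing arrival curve $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$.

We write $\alpha(0)$ for the limit from the right, that is, for the burst. A *token bucket* is $\gamma_{r,b}(t)=b+rt$ with $r>0$ and $b\ge0$. A *PWL concave* curve is a minimum of finitely many token buckets.

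**Definition 2 (Variable Capacity Node [9]).** Let $C(t)$ be the amount of data that a server could transmit up to time $t$. The server guarantees the curve $\beta$, with $\beta(0)=0$, if $C(t)-C(s)\ge\beta(t-s)$ for all $s\le t$.

If such a server is work-conserving, $\beta$ is a strict service curve, and hence also a min-plus service curve. A *rate-latency* curve is $\beta_{R,T}(t)=R[t-T]^+$. A *PWL convex* curve is a maximum of finitely many of these. The vertical and horizontal deviations are
$$v(f,g)=\sup_{t\ge0}\{f(t)-g(t)\},\qquad h(f,g)=\sup_{t\ge0}\inf\{d\ge0: f(t)\le g(t+d)\}.$$

**Theorem 3 (FIFO Per-Flow Backlog Bound [3], [13, Thm. 21]).** *At a FIFO server with service curve $\beta$, the backlog of a foi with arrival curve $\alpha_1$ is at most $v(\alpha_1,\beta^1_\theta)$ for every $\theta\ge0$. Let $\alpha_1=\gamma_{r_1,b_1}$, let $\alpha_\times$ be PWL concave, and let $\beta$ be PWL convex. Then the best of these bounds is $b_1+r_1\theta_{\rm opt}$, where $\theta_{\rm opt}=h(\alpha_\times+\gamma_{r_1,0},\beta)$.*

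We also use summation by parts in the following form. If $g_1\ge\dots\ge g_m\ge0$, then
$$\sum_{j\le k}d_j\le\eta\ \text{ for all }k\quad\Longrightarrow\quad\sum_{k}g_kd_k\le g_1\eta. \tag{1}$$

## 3 System Model

As in [13], flows $f_1=\text{foi},f_2,\dots,f_n$ have separate queues and share one lossless server, which is initially empty. The flows have concave arrival curves $\alpha_i$, and the server guarantees a convex curve $\beta$ in the sense of Def. 2. We set $b_i=\alpha_i(0)$, $\alpha_\times=\sum_{i\ge2}\alpha_i$ and $b_\times=\alpha_\times(0)$.

To treat bursts and smooth arrivals alike, we index all processes by an auxiliary clock $u$. A burst is a stretch of this clock during which real time $t$ stands still.

**Definition 4 (Scenario).** A scenario is a continuous, componentwise non-decreasing map $X=(t,A_1,\dots,A_n,C)$ on an interval $[0,U]$, with $X(0)=0$. It is *admissible* if all increments $X(u')-X(u)$ with $u\le u'$ lie in
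$$\mathcal E=\{(\ell,a_1,\dots,a_n,c)\ge0:\ a_i\le\alpha_i(\ell)\text{ for all }i,\ \ c\ge\beta(\ell)\}.$$

The set $\mathcal E$ is convex and contains $0$. We write $A=\sum_iA_i$, and $\bar f(u)=f(U)-f(u)$ for any process $f$. Backlogs are measured at $U$. This is no restriction, since scenarios can be truncated.

**Remark 5.** The model of [13] requires only a min-plus service curve. That guarantee can make the order irrelevant. A min-plus server with curve $\beta_{R,T}$ may emit the cross bursts instantly and then pause until time $T+b_\times/R$. With token buckets, the foi then reaches its FIFO bound whatever the order. We therefore use Def. 2, which covers links of constant or varying rate.

A discipline determines, for every scenario, the fraction $p_i(u)\in[0,1]$ of the data of $f_i$ arriving at $u$ that has left by $U$. The functions $p_i$ are measurable. Since data cannot be served before it arrives,
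$$\sum_i\int_u^Up_i\,dA_i\le\bar C(u)\qquad\text{for all }u. \tag{2}$$

**Definition 6 (Aggregate Discipline).** A discipline is *aggregate* if $p_1=\dots=p_n$ in every scenario.

Thus data that arrives together is treated alike. FIFO, LIFO and service in random order are examples. We impose nothing else, so an aggregate discipline may idle, know all curves, and even know the future. We denote the backlog of $f_i$ under a discipline $\pi$, and its worst case, by
$$q_i^\pi(X)=\int_0^U(1-p_i)\,dA_i,\qquad Q_i^\pi=\sup_{X\text{ admissible}}q_i^\pi(X).$$

Now spread all arriving data uniformly over priority levels $y\in[0,1]$, and serve smaller levels first. The levels up to $y$ receive the arrivals $yA$ and may use the whole capacity. Their joint backlog at instant $v$ is
$$W_y(v)=\max_{u\le v}\{y(A(v)-A(u))-(C(v)-C(u))\}.$$
Let $s_y(v)$ be the last instant $u\le v$ with $W_y(u)=0$, and let $s_y=s_y(U)$.

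**Definition 7 (Random Priority).** Under *random priority* (RP), data of level $y$ leaves at the first zero of $W_y$ from its arrival on. The fraction of the data arriving at $u$ that has left by $v$ is thus the Lebesgue measure $p(u,v)$ of $\{y\in[0,1]:s_y(v)\ge u\}$.

In the fluid model, RP is deterministic. It has no parameters.

**Lemma 8.** *RP is a causal, work-conserving, aggregate discipline. The instant $s_y$ is the largest maximizer of $y\bar A-\bar C$ and is non-increasing in $y$. Moreover,*
$$q_i^{\rm RP}(X)=\int_0^1\bar A_i(s_y)\,dy. \tag{3}$$

All lemmas are proved in the Appendix.

Our worst cases will be piecewise linear. We describe such a scenario by a *list* $(e_1,\dots,e_m)$ of *phases*. Phase $e_k=(\ell_k,\mathbf a_k,c_k)$ has duration $\ell_k$ and delivers the volumes $\mathbf a_k=(a_{k,1},\dots,a_{k,n})$ and the capacity $c_k$ at a uniform pace. Its total volume is $a_k=\sum_ia_{k,i}$. **Phases are numbered backwards**, so $e_1$ is the most recent one.

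**Lemma 9.** *A list is admissible if and only if every sum of consecutive phases lies in $\mathcal E$. In particular, the successive increments of an admissible scenario between finitely many instants form an admissible list. Merging adjacent phases, or splitting a phase into proportional parts, preserves admissibility.*

## 4 Derivation of the Backlog-Minimizing Aggregate Discipline

In this section, we minimize $Q_1^\pi$ over all aggregate disciplines $\pi$. A comparison on a fixed scenario cannot succeed, since FIFO is better for a flow that sends early and LIFO for one that sends late. Instead, we transform any scenario that is bad for RP into one that is at least as bad for *every* aggregate discipline.

The first step reduces the backlog under RP to a finite sum.

**Lemma 10.** *For every admissible scenario $X$ and every $\varepsilon>0$, there is a possibly empty admissible list with all $a_k>0$ such that the ratios $y_k=c_k/a_k$ satisfy $y_1\le\dots\le y_m\le1$ and*
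$$\|q^{\rm RP}(X)-\hat q\|_1\le\varepsilon,\qquad\text{where }\hat q=\sum_k(1-y_k)\,\mathbf a_k.$$

The vector $\hat q$ is what remains if the capacity of each phase is spent on that phase's own arrivals. The second step identifies lists on which no aggregate discipline does better. If the share of the foi in the arrivals rises over time, the best such a discipline can do for the foi is to serve the newest data. We state this for a weighted share.

**Lemma 11.** *Let $w\in\mathbb R^n$, $w\ge0$. Consider a list with all $a_k>0$ whose shares $\phi_k=\langle w,\mathbf a_k\rangle/a_k$ satisfy $\phi_1\ge\dots\ge\phi_m$. On this list, every aggregate discipline $\pi$ has*
$$\langle w,q^\pi\rangle\ge J:=\sum_k\phi_k(a_k-c_k).$$

We connect the two lemmas by pooling adjacent violators, a device from isotonic regression [1].

**Theorem 12 (Optimality of RP).** *Let the arrival curves be concave and let $\beta$ be convex. For every aggregate discipline $\pi$ and every non-decreasing convex function $\Psi:\mathbb R^n\to\mathbb R$,*
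$$\sup_{X\text{ admissible}}\Psi\big(q^{\rm RP}(X)\big)\le\sup_{X\text{ admissible}}\Psi\big(q^\pi(X)\big).$$
*In particular, $Q_i^{\rm RP}\le Q_i^\pi$ for every flow $f_i$.*

*Proof.* Fix an admissible $X$ and $\varepsilon>0$, and take the list of Lem. 10. Let $w$ be a subgradient of $\Psi$ at $\hat q$. Since $\Psi$ is non-decreasing, $w\ge0$. With $\phi_k=\langle w,\mathbf a_k\rangle/a_k$, we have
$$J=\sum_ka_k\phi_k(1-y_k)=\langle w,\hat q\rangle.$$

As long as there is an index with $\phi_k<\phi_{k+1}$, merge phases $k$ and $k+1$. The list stays admissible by Lem. 9. The values $\phi$ and $y$ of the merged phase are the averages of the old values with weights $a_k$ and $a_{k+1}$. Hence the ratios $y$ remain sorted, and $J$ changes by
$$\frac{a_ka_{k+1}}{a_k+a_{k+1}}\,(\phi_{k+1}-\phi_k)(y_{k+1}-y_k)\ge0.$$

After finitely many merges, we obtain an admissible list $X'$ with non-increasing shares and $J\ge\langle w,\hat q\rangle$. By Lem. 11,
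$$\Psi(q^\pi(X'))\ge\Psi(\hat q)+\langle w,q^\pi(X')-\hat q\rangle\ge\Psi(\hat q).$$
Since $\Psi$ is continuous, letting $\varepsilon\to0$ proves the claim. ∎

**Remark 13.** The list $X'$ does not depend on $\pi$, so the theorem also covers randomized disciplines. The proof uses only that $\mathcal E$ is convex and contains $0$. It therefore remains valid for an exactly constant link rate, joint concave arrival curves for groups of flows, and convex minimal arrival curves. The choice $\Psi(q)=\sum_i[q_i-B_i]^+$ shows that RP also minimizes the shared overflow pool needed on top of any private buffers $B_i$.

## 5 Exact Calculation of the Minimal Per-Flow Backlog

From now on, the $\alpha_i$ are PWL concave and $\beta$ is PWL convex. The *load* $\rho$ is the sum of the final rates of the $\alpha_i$, divided by the final rate of $\beta$. We assume $\rho<1$. Then no busy period lasts longer than
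$$\Lambda=\max\Big\{t:\sum_i\alpha_i(t)\ge\beta(t)\Big\}<\infty,$$
and $\bar A_i(s_y)\le\alpha_i(\Lambda)$ for all $y\in[0,1]$.

The breakpoints of $\alpha_1$ and $\beta$ cut $[0,\infty)$ into intervals $I_1,\dots,I_M$. On $I_j$, let $\alpha_1$ have rate $r^{(j)}$ and let $\beta$ have rate $R^{(j)}$. The $r^{(j)}$ are positive and non-increasing, and the $R^{(j)}$ are non-decreasing.

We will show that one phase per interval suffices, in which the foi and the server run at these rates. Only the durations $\ell_j$ and the cross volumes $\mathbf z_j=(z_{j,2},\dots,z_{j,n})\ge0$ remain to be chosen. Write $z_j=\sum_iz_{j,i}$. We call a sequence $(\ell_j,\mathbf z_j)_j$ *conforming* if
$$\sum_{j=k}^lz_{j,i}\le\alpha_i\Big(\sum_{j=k}^l\ell_j\Big)\qquad\text{for all }k\le l\text{ and }i\ge2. \tag{4}$$
Two lemmas allow us to rearrange the cross traffic.

**Lemma 14.** *Consider a conforming sequence with positive durations and $z_k/\ell_k>z_{k+1}/\ell_{k+1}$. For all small $\eta>0$, there is a conforming sequence with the same durations in which these two totals become $z_k-\eta$ and $z_{k+1}+\eta$, and all other totals are unchanged.*

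**Lemma 15.** *Let $(\ell_k,\mathbf z_k)_k$ be conforming with positive durations, and let $\xi_k>0$ with $\xi_k/\ell_k$ non-increasing. Then there is a conforming sequence $(\ell_k,\mathbf z_k^*)_k$ such that $\phi_k=\xi_k/(\xi_k+z_k^*)$ is non-increasing and*
$$\sum_ky_k\phi_k(z_k-z_k^*)\le0\qquad\text{for every non-decreasing sequence }(y_k).$$

With the convention $0/0=0$, define
$$F_j(\ell,z)=r^{(j)}\ell-\frac{r^{(j)}R^{(j)}\ell^2}{r^{(j)}\ell+z},\qquad \ell,z\ge0.$$
These functions are concave and positively homogeneous, and hence superadditive.

**Theorem 16 (Minimal Per-Flow Backlog).** *For PWL concave arrival curves, a PWL convex $\beta$ and $\rho<1$, we have $Q_1^{\rm RP}=P$, where*
$$P=b_1+\sup\Big\{\sum_{j=1}^MF_j(\ell_j,z_j):\ 0\le\ell_j\le|I_j|,\ \ (\ell_j,\mathbf z_j)_j\text{ conforming}\Big\}. \tag{5}$$

*Proof.* We prove the two inequalities separately.

*Part I ($Q_1^{\rm RP}\ge P$).* Fix feasible durations. Indices with $\ell_j=0$ contribute nothing, so we delete them. By compactness, there are optimal cross volumes for these durations. We may take $\mathbf z_j=0$ whenever $R^{(j)}=0$. Let $\phi_j=r^{(j)}\ell_j/(r^{(j)}\ell_j+z_j)$.

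Suppose that $\phi_j<\phi_{j+1}$. Then $z_j>0$, so $R^{(j)}>0$. Since $r^{(j)}\ge r^{(j+1)}$, we also have $z_j/\ell_j>z_{j+1}/\ell_{j+1}$. The derivative $\partial F_j/\partial z=\phi_j^2R^{(j)}/r^{(j)}$ is strictly smaller than the one for $j+1$. The transfer of Lem. 14 therefore increases the objective, which is a contradiction. Hence the $\phi_j$ are non-increasing.

Form the list with phases $(\ell_j,r^{(j)}\ell_j,\mathbf z_j,R^{(j)}\ell_j)$. If $b_1>0$, add a burst $b_1$ of the foi as the most recent phase. Its share is 1. Since $\ell_j\le|I_j|$ and the rates are sorted, all $k\le l$ satisfy
$$b_1+\sum_{j=k}^lr^{(j)}\ell_j\le\alpha_1\Big(\sum_{j=k}^l\ell_j\Big),\qquad\sum_{j=k}^lR^{(j)}\ell_j\ge\beta\Big(\sum_{j=k}^l\ell_j\Big).$$
So the list is admissible by Lem. 9. By Lem. 11 with $w=(1,0,\dots,0)$, every aggregate discipline has $q_1\ge b_1+\sum_jF_j(\ell_j,z_j)$ on it.

*Part II ($Q_1^{\rm RP}\le P$).* Take a list from Lem. 10, which we may assume to be non-empty. Let $x_k$ and $z_k$ be the volumes of the foi and of the cross traffic in phase $k$, so that $c_k=y_k(x_k+z_k)$.

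Lengthen each of the $m$ phases by $\varepsilon/m$. All durations are now positive, and the list is admissible with $\beta-R^{(M)}\varepsilon$ in place of $\beta$. Write $\tau_k=\ell_1+\dots+\ell_k$, and split phases until every $[\tau_{k-1},\tau_k]$ lies within one $I_j$. Neither operation changes $\hat q$ or the order of the $y_k$.

Set $\xi_k=\alpha_1(\tau_k)-\alpha_1(\tau_{k-1})$ and $\zeta_k=\beta(\tau_k)-\beta(\tau_{k-1})$. Then, for all $k$,
$$\sum_{j\le k}(x_j-\xi_j)\le b_1,\qquad\sum_{j\le k}(\zeta_j-c_j)\le R^{(M)}\varepsilon. \tag{6}$$
Take $z_k^*$ and $\phi_k$ from Lem. 15, and let $g_k=1-y_k(1-\phi_k)$. Both $g_k$ and $\phi_k$ are non-increasing and lie in $[0,1]$. Hence
$$\begin{aligned}
\hat q_1&=\sum_k\big(g_kx_k+y_k\phi_kz_k-\phi_kc_k\big)\\
&\le b_1+R^{(M)}\varepsilon+\sum_k\big(g_k\xi_k+y_k\phi_kz_k-\phi_k\zeta_k\big)\\
&=b_1+R^{(M)}\varepsilon+\sum_k(\xi_k-\phi_k\zeta_k)+\sum_ky_k\phi_k(z_k-z_k^*).
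\end{aligned}$$
The first line uses $c_k=y_k(x_k+z_k)$, the second uses Eqs. (1) and (6), and the third uses $(1-\phi_k)\xi_k=\phi_kz_k^*$.

The last sum is non-positive by Lem. 15. If phase $k$ belongs to $I_j$, then $\xi_k-\phi_k\zeta_k=F_j(\ell_k,z_k^*)$. Merging all pairs $(\ell_k,\mathbf z_k^*)$ that belong to the same $I_j$ gives a feasible point of Eq. (5). By superadditivity, $\hat q_1\le P+R^{(M)}\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

Eq. (5) is a second-order cone program. It has $O(nM)$ variables, $M$ cone constraints and $O(M^2S)$ linear constraints, where $S$ is the total number of segments of the cross flows. For token buckets it has a closed form.

**Theorem 17.** *If $\alpha_i=\gamma_{r_i,b_i}$ for all $i$, $\beta=\beta_{R,T}$ and $\rho<1$, then*
$$Q_1^{\rm RP}=b_1+r_1T+\frac{r_1b_\times}{R\,(1+\sqrt{1-\rho})^2}.$$

*Proof.* In Eq. (5), the latency interval contributes at most $r_1T$, and it does so without cross traffic. In the remaining interval, $z=\alpha_\times(\ell)$ is optimal. If $b_\times=0$, the best contribution of this interval is 0. Otherwise, put $\sigma=\sqrt{1-\rho}$ and $\mu=b_\times/(R\ell)-\sigma^2$. The contribution is
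$$r_1\ell\Big(1-\frac{R\ell}{b_\times+\rho R\ell}\Big)=\frac{r_1b_\times}{R}\cdot\frac{\mu}{(1+\mu)(\mu+\sigma^2)}.$$
It is positive only for $\mu>0$. There, the last factor equals $1/(1+\sigma^2+\mu+\sigma^2/\mu)$, which takes its maximum $(1+\sigma)^{-2}$ at $\mu=\sigma$. ∎

### 5.1 Comparison with FIFO

In the setting of Thm. 17, the bound of Thm. 3 is $b_1+r_1T+r_1b_\times/R$. FIFO attains it if the cross bursts arrive first, the foi follows at rate $r_1$, and its burst arrives at time $T+b_\times/R$. RP thus divides the last term by about $2.09$ at 80% load, and by almost 4 at low load. With PWL curves, the gap can be much larger.

**Theorem 18.** *Let the curves be PWL and $\rho<1$.*

1. *If $\alpha_1$ is a token bucket, then $Q_1^{\rm FIFO}-b_1\le4\,(Q_1^{\rm RP}-b_1)$. The constant 4 is best possible.*
2. *The ratio $Q_1^{\rm FIFO}/Q_1^{\rm RP}$ is unbounded, already for two flows with two-segment curves at a constant-rate server with $\rho\le9/16$.*

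*Proof.* (1) Let $g=\alpha_\times+\gamma_{r_1,0}$. If $\theta_{\rm opt}=0$, both worst cases equal $b_1$. Otherwise, take $0<\vartheta<\theta_{\rm opt}$. There is an $s\ge0$ with $g(s)>\beta(s+\vartheta)$. For $\tau=s+\vartheta/2$, convexity gives
$$\beta(\tau)\le\frac{\tau}{s+\vartheta}\,\beta(s+\vartheta)\le\frac{\tau}{s+\vartheta}\,g(\tau).$$
The phase $(\tau,r_1\tau,\alpha_2(\tau),\dots,\alpha_n(\tau),\beta(\tau))$, followed in time by the burst $b_1$, is admissible. By Lem. 11,
$$Q_1^{\rm RP}-b_1\ge r_1\tau\Big(1-\frac{\beta(\tau)}{g(\tau)}\Big)\ge r_1\cdot\frac{\tau}{s+\vartheta}\cdot\frac\vartheta2\ge\frac{r_1\vartheta}{4}.$$
Let $\vartheta\to\theta_{\rm opt}$ and apply Thm. 3. Thm. 17 with $T=0$ and $\rho\to0$ shows that 4 cannot be lowered.

(2) For $0<\varepsilon\le1/4$, let $\beta(t)=t$ and
$$\alpha_1(t)=\min\{\varepsilon t,\ 1+\varepsilon^2t\},\qquad\alpha_2(t)=\min\{(1+\varepsilon)t,\ (\tfrac12+\varepsilon)\varepsilon^{-2}+\tfrac t2\}.$$
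Let $f_2$ send at rate $1+\varepsilon$ for $\varepsilon^{-2}$ time units, which builds a backlog of $1/\varepsilon$. Then let the foi send at rate $\varepsilon$ for $1/\varepsilon$ time units. FIFO serves none of its data, so $Q_1^{\rm FIFO}\ge1$.

The total arrival rate never exceeds $1+2\varepsilon$. In every admissible scenario, therefore, $s_y=U$ for all $y\le1/(1+2\varepsilon)$. Moreover,
$$\Lambda\le\frac{1/2+\varepsilon+\varepsilon^2}{1/2-\varepsilon^2}\,\varepsilon^{-2}\le2\varepsilon^{-2},$$
so $\alpha_1(\Lambda)\le3$. Eq. (3) yields $Q_1^{\rm RP}\le6\varepsilon$. ∎

Next, we consider the segregation penalty of [13]. It is $(\sum_iQ_i^\pi-q_{\rm agg})/q_{\rm agg}$, where $q_{\rm agg}=v(\sum_i\alpha_i,\beta)$ is assumed positive. For $n$ identical token buckets and $T=0$, FIFO has penalty $\rho(1-1/n)$. RP has a better guarantee, and access to flow identities alone cannot improve it.

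**Theorem 19.** *Fix $\rho\in(0,1)$ and let $\sigma=\sqrt{1-\rho}$.*

1. *For token buckets at a rate-latency server with load $\rho$, the segregation penalty of RP is at most $(1-\sigma)/(1+\sigma)$.*
2. *For each $n$, fix a deterministic discipline, aggregate or not, before the arrival curves are chosen. Then there are $n$ token buckets with load $\rho$ at a unit-rate server for which its penalty is at least $(1-\sigma)/(1+\sigma)-o(1)$ as $n\to\infty$.*

*Proof.* (1) Let $B=\sum_ib_i$, so that $q_{\rm agg}=B+\rho RT$. Summing Thm. 17 over the flows gives
$$\sum_iQ_i^{\rm RP}-q_{\rm agg}\le\frac{\rho B}{(1+\sigma)^2}=\frac{1-\sigma}{1+\sigma}\,B.$$

(2) Let every flow send at rate $x=(1+\sigma)/n$ for one time unit. At least $\sigma$ units of data remain. Let $k$ be the largest integer with $kx<\rho$. The $k$ longest queues hold at least $k\sigma/n$ in total.

Give these $k$ flows the curve $\gamma_{x,0}$. Give each other flow the burst $x$ and an equal part of the rate $\rho-kx$. The scenario is admissible for these curves, and $q_{\rm agg}=(n-k)x$. Each of the other flows has $Q_i^\pi\ge x$, since it may send its burst at once. The penalty is therefore at least $k\sigma/(n(n-k)x)$. As $k/n\to1-\sigma$, this tends to $(1-\sigma)/(1+\sigma)$. ∎

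For a PWL example, we take the peak-to-sustained ratio of 8 and the 80% load used in the experiments of [13]. Let $n\ge2$ flows have the T-Spec curve $\min\{8t,7+t\}$, and let $\beta(t)=1.25\,nt$. Then $q_{\rm agg}=6.75\,n$, and Appendix E shows that
$$Q_i^{\rm FIFO}=12.4-5.6/n,\qquad Q_i^{\rm RP}=(4-\sqrt2)(5-\sqrt5).$$
As Table 1 shows, most of the penalty in this example is caused by the FIFO order.

| Cross flows | 2 | 4 | 7 | 10 |
|---|---|---|---|---|
| $Q_i^{\rm FIFO}$ | 10.53 | 11.28 | 11.70 | 11.89 |
| $Q_i^{\rm RP}$ | 7.15 | 7.15 | 7.15 | 7.15 |
| Penalty of FIFO [%] | 56.0 | 67.1 | 73.3 | 76.2 |
| Penalty of RP [%] | 5.9 | 5.9 | 5.9 | 5.9 |

*Table 1: Exact worst-case fluid backlogs for identical T-Spec flows, rounded.*

## 6 Usage of the Results in Packet Systems

So far, data could be mixed and divided arbitrarily. We now show that both the upper and the lower bound survive for small packets.

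In a *packet scenario*, all data arrives in packets of length $L$. Each packet belongs to one flow and arrives during a clock stretch in which nothing else changes. The instant $U$ does not lie inside such a stretch.

We mark every packet with one of $K\ge2$ classes and use a work-conserving, non-preemptive static-priority server. In the architecture of [13], the marks can be attached to the requests in the central task queue. Each flow queue can then still release its oldest packet, which changes no backlog and avoids reordering.

Let $A^{\le k}$ count the arrivals in classes $1,\dots,k$, and let $A_1^k$ count those of the foi in class $k$.

**Lemma 20.** *Suppose that in an admissible packet scenario, all $k$ and all $u\in[s_1,U]$ satisfy*
$$\big|\bar A^{\le k}(u)-\tfrac kK\bar A(u)\big|\le\delta,\qquad\big|\bar A_1^k(u)-\tfrac1K\bar A_1(u)\big|\le\delta. \tag{7}$$
*Then the backlog of the foi at the priority server satisfies*
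$$q_1\le Q_1^{\rm RP}+\frac{2\alpha_1(\Lambda)}K+K(L+3\delta). \tag{8}$$

**Theorem 21.** *Let the curves be PWL with $\rho<1$, and let all packets have length $L$.*

1. *If each source marks its packets cyclically with $1,\dots,K$, then Eq. (8) holds with $\delta=nKL$ in every admissible packet scenario.*
2. *Let the marks be independent and uniform, and let $V=\sum_i\alpha_i(\Lambda)$. In each fixed admissible packet scenario, Eq. (8) holds with probability at least $1-\varepsilon$ for $\delta=\sqrt{\tfrac12LV\ln(4K/\varepsilon)}$.*
3. *Let $b_{\min}=\min_ib_i>3L$. Consider any packet scheduler, possibly randomized, whose decisions do not depend on the flow labels. Its expected foi backlog has supremum at least $(1-3L/b_{\min})\,Q_1^{\rm RP}-L$ over the admissible packet scenarios.*

*Proof.* The differences in Eq. (7) change linearly with the volume inside a packet, so it suffices to check them between packets.

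(1) In any run of consecutive packets of one flow, each class receives its share $1/K$ up to one packet. Summing over flows and classes gives Eq. (7).

(2) The instant $s_1$ does not depend on the marks, and $N\le V/L$ packets arrive after it. Read backwards from $U$, each of the $2K$ differences in Eq. (7) is a sequence of partial sums of independent centered variables with range at most $L$. By the maximal form of Hoeffding's inequality [8], it leaves $[-\delta,\delta]$ with probability at most $2\exp(-2\delta^2/(NL^2))\le\varepsilon/(2K)$. A union bound proves the claim.

(3) Take a list from Part I of Thm. 16 whose bound $J$ is at least $Q_1^{\rm RP}-\varepsilon$. Scale all its phases by $1-\lambda$, where $\lambda=3L/b_{\min}$. This scales $J$ by $1-\lambda$. By convexity, the capacity still conforms to $\beta$. By concavity, the flows now conform to $\alpha_i-3L$.

Cut the aggregate arrivals into consecutive pieces of volume $L$, and release each piece as a packet once it is complete. Let $x_{k,i}L$ be the volume of $f_i$ in piece $k$. We label the packets by unbiased rounding (cf. [4]). Consider the non-negative matrices with unit row sums whose column prefix sums lie between the floor and the ceiling of those of $(x_{k,i})$. These constraints come from two laminar families, so they are totally unimodular [12, Thm. 41.11]. Hence $(x_{k,i})$ is a convex combination of integral such matrices.

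This gives a random labeling in which packet $k$ belongs to $f_i$ with probability $x_{k,i}$. In any window, rounding adds at most $2L$ to a flow, and the delayed release adds at most $L$. Every resulting packet scenario is thus admissible.

Let $p$ equal, on piece $k$, the expected fraction of packet $k$ that is sent by $U$. Let $p=0$ on the incomplete last piece. This function satisfies Eq. (2), so Lem. 11 applies to it. Since the scheduler is independent of the labels, the expected foi backlog is at least
$$\int_0^U(1-p)\,dA_1-L\ge(1-\lambda)(Q_1^{\rm RP}-\varepsilon)-L.$$
Some labeling attains at least this average. Let $\varepsilon\to0$. ∎

For fixed curves and $K$ of order $L^{-1/3}$, cyclic marking gives the deterministic bound $Q_1^{\rm RP}+O(L^{1/3})$. The error terms are coarse. They establish convergence, but they are not meant for dimensioning a server with few classes.

## 7 Conclusion

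We asked which aggregate service order needs the smallest per-flow buffers. For fluid flows with concave arrival curves at a server with a convex capacity guarantee, random priority is optimal for all flows at once, without any knowledge of the curves. For PWL curves, its worst-case backlog is the value of a cone program. FIFO is within a factor of 4 of this optimum for a token-bucket foi, and within no constant factor for two-segment curves.

The saving is paid for in delay. Data of the lowest priority waits until the busy period ends. In the example of Table 1, a busy period can last 28 time units, whereas the FIFO delay bound is 5.4. Finding the best aggregate discipline under an additional delay constraint remains open.

## A Proofs for Section 3 (System Model)

*Proof of Lemma 8.* We have $W_y(u)=0$ exactly when $yA-C$ attains its running minimum at $u$. Hence $s_y(v)$ is the last minimizer of $yA-C$ on $[0,v]$. Equivalently, it is the largest maximizer in the definition of $W_y(v)$. Since $W_y\ge0$ is non-decreasing in $y$, the instant $s_y(v)$ is non-increasing in $y$. It is non-decreasing in $v$.

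Therefore $p(u,v)$ is non-decreasing in $v$. It is the same for all flows and depends only on $A$ and $C$ up to $v$. By Fubini's theorem, the backlog of $f_i$ at $v$ is
$$\int_0^v(1-p(u,v))\,dA_i(u)=\int_0^1\big(A_i(v)-A_i(s_y(v))\big)\,dy,$$
which gives Eq. (3).

The convex function $y\mapsto W_y(v)$ has the subgradient $A(v)-A(s_y(v))$ at $y$. The backlogs thus sum to $W_1(v)-W_0(v)=W_1(v)$, which is the backlog of a work-conserving server. So RP uses exactly the capacity that such a server uses, and Eq. (2) holds. ∎

*Proof of Lemma 9.* Necessity is clear. For sufficiency, first take two instants in the same phase $e_k$. Their increment is a convex combination of $0$ and $e_k$.

Now let $u$ and $u'$ lie in different phases, with $u<u'$. Write $X(u)=\lambda_0P_0+\lambda_1P_1$ and $X(u')=\lambda_0'P_0'+\lambda_1'P_1'$ as convex combinations of the endpoints of these phases. Then
$$X(u')-X(u)=\sum_{i,j}\lambda_i\lambda_j'\,(P_j'-P_i).$$
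Each difference $P_j'-P_i$ is zero or a sum of consecutive phases. By convexity, the increment lies in $\mathcal E$.

The remaining claims follow, because merging creates no new sums of consecutive phases and splitting does not change the path. ∎

## B Proofs for Section 4 (Derivation of the Backlog-Minimizing Aggregate Discipline)

*Proof of Lemma 10.* Choose a positive integer $N\ge A(U)/\varepsilon$. Set $u_k=s_{k/N}$, so that $u_0=U$, and let $e_k=X(u_{k-1})-X(u_k)$ for $k=1,\dots,N$. This list is admissible by Lem. 9. Since $u_k$ and $u_{k-1}$ maximize $y\bar A-\bar C$ for their respective levels,
$$\tfrac{k-1}{N}\,a_k\le c_k\le\tfrac kN\,a_k.$$

If $a_k=0$, then $c_k=0$, and $u_{k-1}$ is also a maximizer for level $k/N$. As $u_k$ is the largest maximizer, $e_k=0$, and we drop this phase. For the other phases, $y_k\in[\frac{k-1}N,\frac kN]$, so the $y_k$ are sorted.

The lower and upper Riemann sums of Eq. (3) give, componentwise,
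$$\sum_k\big(1-\tfrac kN\big)\mathbf a_k\le q^{\rm RP}(X)\le\sum_k\big(1-\tfrac{k-1}N\big)\mathbf a_k.$$
The vector $\hat q$ lies between the same bounds. Hence $\|q^{\rm RP}(X)-\hat q\|_1\le A(U)/N\le\varepsilon$. ∎

*Proof of Lemma 11.* Let $d_k$ be the amount of data from phase $k$ that has left by $U$. The mixture of flows is constant within a phase, and the discipline is aggregate. Therefore $\langle w,q^\pi\rangle=\sum_k\phi_k(a_k-d_k)$. By Eq. (2), $\sum_{j\le k}(d_j-c_j)\le0$ for all $k$. Eq. (1) then gives $\sum_k\phi_kd_k\le\sum_k\phi_kc_k$. ∎

## C Proofs for Section 5 (Exact Calculation of the Minimal Per-Flow Backlog)

*Proof of Lemma 14.* Lem. 9 also applies to the convex set $\{(\ell,\mathbf z)\ge0:z_i\le\alpha_i(\ell)\text{ for }i\ge2\}$. Merge entries $k$ and $k+1$, and split the result in the ratio $\ell_k:\ell_{k+1}$. This gives a conforming sequence with the same durations, the same sum $z_k+z_{k+1}$, and a strictly smaller $z_k$. For fixed durations, Eq. (4) is linear. A suitable convex combination of the two sequences thus proves the claim. ∎

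*Proof of Lemma 15.* Let $\Xi_k$ and $Z_k$, $k=0,\dots,m$, be the prefix sums of $\xi$ and $z$. Let $Z_k^*$ be the value at $\Xi_k$ of the greatest convex minorant of the points $(\Xi_k,Z_k)$, and put $z_k^*=Z_k^*-Z_{k-1}^*$. The slopes $z_k^*/\xi_k$ are non-negative and non-decreasing, so $\phi_k$ is non-increasing.

The indices with $Z_k^*=Z_k$ include $0$ and $m$, and they cut the sequence into blocks. On a block $k=j+1,\dots,l$, the share $\phi_k$ is constant, and
$$\sum_{k=j+1}^ly_k(z_k-z_k^*)=-\sum_{k=j+1}^{l-1}(y_{k+1}-y_k)(Z_k-Z_k^*)\le0.$$
This proves the inequality.

It remains to realize the totals $z_k^*$ by a conforming sequence. Consider all conforming sequences with the given durations whose totals have prefix sums $Z'$ with $Z^*\le Z'\le Z$. This set is compact and non-empty. Choose a member that minimizes $\sum_kZ_k'$.

Suppose $Z'\ne Z^*$, and let $k$ be the first index at which $Z'-Z^*$ is maximal. Then $0<k<m$, $z_k'>z_k^*$ and $z_{k+1}'\le z_{k+1}^*$. Since $Z_k^*<Z_k$, the minorant has no breakpoint at $\Xi_k$, so $z_k^*/\xi_k=z_{k+1}^*/\xi_{k+1}$. As $\xi_k/\ell_k$ is non-increasing,
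$$\frac{z_k'}{\ell_k}>\frac{z_k^*}{\ell_k}\ge\frac{z_{k+1}^*}{\ell_{k+1}}\ge\frac{z_{k+1}'}{\ell_{k+1}}.$$
By Lem. 14, we can lower $Z_k'$ slightly and keep all other prefix sums. This contradicts the choice of $Z'$. ∎

## D Proofs for Section 6 (Usage of the Results in Packet Systems)

*Proof of Lemma 20.* Let $v_k$ be the last instant at which classes $1,\dots,k$ are empty. The whole system is empty at $s_1$, so $v_k\ge s_1$.

After $v_k$, these classes receive all capacity, except for at most $L$ spent on a packet already in transmission. Their backlog at $U$ is thus at most $\bar A^{\le k}(v_k)-\bar C(v_k)+L$. It is also at least $\bar A^{\le k}(u)-\bar C(u)$ for every $u$.

For $k<K$, take $u=s_{(k+1)/K}$. Eq. (7) and Lem. 8 give, respectively,
$$\begin{aligned}
\tfrac kK\bar A(v_k)-\bar C(v_k)&\ge\tfrac kK\bar A(u)-\bar C(u)-L-2\delta,\\
\tfrac{k+1}K\bar A(u)-\bar C(u)&\ge\tfrac{k+1}K\bar A(v_k)-\bar C(v_k).
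\end{aligned}$$
Adding them yields $\bar A(v_k)-\bar A(u)\le K(L+2\delta)$. The foi is part of the aggregate, so
$$\bar A_1(v_k)\le\bar A_1(s_{(k+1)/K})+K(L+2\delta).$$

We use this bound for $k\le K-2$, and $\bar A_1(v_k)\le\alpha_1(\Lambda)$ for the last two classes. All waiting data of class $k$ arrived after $v_k$. Hence
$$q_1\le\sum_{k=1}^K\Big(\frac{\bar A_1(v_k)}K+\delta\Big)\le\frac1K\sum_{k=2}^{K-1}\bar A_1(s_{k/K})+\frac{2\alpha_1(\Lambda)}K+K(L+3\delta).$$
The first term on the right is at most a lower Riemann sum of Eq. (3), and thus at most $Q_1^{\rm RP}$. ∎

## E Derivation of Table 1

*FIFO.* Let $R=1.25\,n$. Since $\alpha_1\le\gamma_{1,7}$, Thm. 3 gives the bound $7+\theta$ with
$$\theta=(8n-7)/R-1=5.4-5.6/n.$$
To attain it, let the cross flows send at rate 8 during $[0,1]$. Let the foi send at rate 1 during $[0,\theta]$ and at rate 8 during $[\theta,\theta+1]$. The server needs until time $\theta+1$ for the data of $[0,1]$. By then, the foi has queued $(\theta-1)+8$ units.

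*RP.* In Eq. (5), we have $M=2$, $r^{(1)}=8$, $r^{(2)}=1$ and $\ell_1\le1$. Put $a_j=r^{(j)}\ell_j+z_j$. Every feasible point satisfies $a_1+a_2\le n(7+\ell_1+\ell_2)$.

Let $\eta=1-1/\sqrt5$. The inequality of arithmetic and geometric means gives
$$\frac{Rr^{(j)}\ell_j^2}{a_j}\ge\tfrac52\,\eta\sqrt{r^{(j)}}\,\ell_j-\frac{5\eta^2}{4n}\,a_j.$$
The objective is therefore at most
$$8\ell_1+\ell_2-\tfrac52\eta(\sqrt8\,\ell_1+\ell_2)+\tfrac54\eta^2(7+\ell_1+\ell_2).$$
The coefficient of $\ell_2$ vanishes, and that of $\ell_1$ is positive. Setting $\ell_1=1$ gives the upper bound $(4-\sqrt2)(5-\sqrt5)$.

Equality holds for $\ell_1=1$, $\ell_2=(8\eta-\sqrt8)/(1-\eta)$ and $a_j=n\sqrt{r^{(j)}}\,\ell_j/\eta$. This means $\ell_2\approx3.564$, $z_1\approx5.117n-8$ and $z_2\approx6.447n-3.564$, with $z_1+z_2=(n-1)(8+\ell_2)$. Divided equally among the cross flows, these volumes satisfy Eq. (4) for all $n\ge2$.
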